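# An Online Mechanism for Poisson Arrivals in Which Every Equilibrium Is Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The online VCG mechanism of Parkes and Singh makes truthful, immediate reporting a Bayes-Nash equilibrium, given an optimal policy for a correct MDP model in a domain that allows stalling. It can also have equilibria that lose almost all of the value. We change only its payments. Under the same hypotheses, with independent private types and Poisson arrivals, truthfulness remains an equilibrium with the same expected payments, and *every* Bayes-Nash equilibrium is efficient. Agents may learn their values over time, and may use false names when these do not enlarge the set of feasible decisions. If optimality and stalling are dropped, every equilibrium still attains at least the expected value of the policy used. A variant with delayed payments covers a known population of agents who have static types and observe nothing before reporting.

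## 1 Introduction

In online mechanism design, a center makes a sequence of decisions for self-interested agents who come and go. Each agent privately knows its value for the decisions and the time at which it arrived. Parkes and Singh [1] model the center's problem as a Markov Decision Process (MDP). Their *online VCG mechanism* runs an optimal policy and charges each agent its reported value, less its marginal contribution to the MDP-value. Their main theorem says that truthful and immediate reporting is then a Bayes-Nash equilibrium.

That theorem concerns one equilibrium. In Section 2 we exhibit another, in which every agent strictly prefers to wait and an arbitrarily small fraction of the optimal value is realized. The theorem also limits each agent to one report, and it needs both an optimal policy and a correct model.

Our main contribution is the *online serial mechanism*, which addresses these limitations when types are independent and arrivals are Poisson. It gives each report of a period a random time stamp. It then computes the report's marginal contribution from the reports with earlier stamps, using the model in place of those with later stamps. We prove the following.

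**every equilibrium.** With an optimal policy, a correct model and stalling, truthfulness is an equilibrium and all Bayes-Nash equilibria are efficient. Payments are settled by the reported departure time. In the truthful equilibrium they equal those of online VCG in expectation (Theorem 3).

**false names and groups.** Under the same hypotheses, with stalling understood to cover these manipulations, an agent facing truthful others cannot gain by opening several accounts. Neither can a group that arrives together and knows nothing about the other arrivals of its period (Theorem 3).

**any policy.** With a correct model and any policy, every equilibrium attains at least the value that the policy has with truthful agents (Theorem 2). Two simulations of the policy per message suffice to compute the payments (Corollary 5).

**inaccurate models.** If marginal contributions are bounded, the loss in every equilibrium is at most linear in the error of the arrival model (Theorem 4).

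We first give a simpler mechanism with delayed payments, for a known population with static types. Its guarantee for all equilibria needs no Poisson assumption, but requires that agents observe nothing before reporting (Theorem 1).

### 1.1 Related Work

Friedman and Parkes [2] introduced online mechanism design. The theorem of [1] has since been extended to approximate planning, with approximate incentives [3]. It has also been extended to private information that evolves over time [4, 5, 6], most recently without a common prior [7]. These results establish that truthfulness is an equilibrium, or nearly one. They do not exclude inefficient equilibria.

The closest work is the guaranteed utility mechanism of Csóka, Liu, Rodivilov and Teytelboym [8], all of whose equilibria are efficient. We take two ideas from it. One is to read simultaneous reports one at a time and credit each with the change in anticipated value. The other is to deduce efficiency from utilities that truthful agents can guarantee, an argument also familiar from smooth mechanisms [9]. Averaging over reading orders appears in that line of work too [10].

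The mechanism of [8] is exactly budget-balanced and resists arbitrary coalitions, and we claim neither property. However, it starts from a fixed set of agents with a known initial state. Applied with "not yet arrived" as a private state, it makes transfers to and from agents who may never arrive. Csóka [11] allows private initial types, at the price of lower guarantees. In our online mechanism, agents are unknown to the center until they report, and their guarantees depend on a history that others can manipulate. The new step is to show that these changing guarantees exactly offset the changes in the center's expected revenue.

Yokoo, Sakurai and Matsubara [12] show that no efficient combinatorial auction is false-name-proof in dominant strategies. Bayesian versions have been studied for VCG [13] and for single-parameter allocation [14]. Our one-period case is an efficient, Bayesian false-name-proof auction for arbitrary bounded valuations and a Poisson number of bidders.

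Static black-box reductions [15] make an algorithm exactly truthful, at a cost polynomial in the size of the type space. For suboptimal policies we guarantee equilibrium value rather than truthfulness, with a number of simulations that does not depend on the type space. Sampled payments have been used before [16, 17]. Poisson games are due to Myerson [18]. Lemma 2 below rests on a pathwise form of the Clark–Ocone representation for Poisson processes [19].

## 2 Preliminaries

The center takes a decision $k_t$ in each period $t=1,\dots,T$. An agent's *type* $\theta=(a,d,v)$ gives its arrival period, its departure period and its valuation. With *static types*, as in [1], its value is $v(k)\in[0,1]$. More generally, the agent may privately observe a *signal* in each period $a<t\le d$, and $v\in[0,1]$ may depend on these signals too. Each signal is drawn with fresh randomness, from a known law that depends only on the agent's type, its earlier signals and the past decisions. The value is determined by period $d$. Agents maximize expected value minus payments.

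A *report* in period $t$ is a type with arrival period $t$, and it opens an *account*. The holder then submits one signal per period until the reported departure, and a default is entered if it submits none. The *truthful* strategy opens one account on arrival and reports everything correctly. The domain specifies which other messages are permitted. These may include lying, waiting, never reporting, and opening a bounded number of accounts.¹ No agent acts before it arrives.

Messages within a period are simultaneous. An agent's messages may depend on its own type, signals and private random bits, and on anything that happened in earlier periods.

We consider two populations.

- In a *known population* there are $n$ named agents, each able to open one account. Their types are static and independent, $\theta_i\sim f_i$. An agent may never arrive.
- In an *open population*, given the past, the types arriving in period $t$ form a Poisson process $B_t$ with intensity measure $f_t$. That is, a Poisson number of agents arrive, with i.i.d. types. The measure $f_t$ may depend on past decisions, and its mass is uniformly bounded.

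The open population is a natural reading of [1]. There, types (arrival times included) are i.i.d., and the analysis of online VCG treats later arrivals as independent of earlier ones. Together these properties force a Poisson population.² We use the Mecke equation [20, Theorem 4.1]: for a Poisson process $B$ with intensity $f$ and any integrable $G$,

$$E\sum_{\theta\in B}G(\theta,B-\theta)=E\int G(\theta,B)\,f(d\theta).\tag{1}$$

In particular, an arriving agent believes that the other arrivals are again Poisson with intensity $f$.

The history $h_t$ records all messages and decisions before period $t$. A policy $\pi$ chooses a feasible decision, possibly at random, from $h_t$ and the messages of period $t$. Let $W$ be the total true value of the agents and $\hat W$ the total reported value of the accounts.

For a history $h$, possibly with only some of a period's messages read, let $V^\pi(h)$ be the expectation of $\hat W$ when $h$ is completed according to the model and $\pi$. This is the MDP-value plus the payoff already collected. We write $V^\pi(h,S)$ for the value just before a decision, when $h$ includes the period's signals and $S$ is the multiset of its new reports. The initial value is $V_0^\pi$, and we drop the superscript when it is clear. A policy $\pi^*$ is *optimal* if it maximizes the value at every history. In an open population $V$ grows at most linearly in the number of accounts, so all the sums below are integrable.

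**Definition 1 (stalling)** *A domain allows stalling if, whenever permitted messages turn a true history into a reported history, every decision feasible at the reported history is feasible at the true one.*

This is the property used in [1]: the center can imitate any manipulation, including a delay. It holds, with or without false names, whenever feasibility depends only on past decisions.

**Lemma 1** *Suppose that the model is correct, the domain allows stalling, and the center follows $\pi^*$. Let all agents be truthful before period $t$, and let $(h,B)$ be the true history including the signals and arrivals of period $t$. However the agents behave from period $t$ on, $E[W\mid h,B]\le V^*(h,B)$. Truthful behavior gives equality.*

**Proof.** A center that saw the true types and signals could simulate the agents' messages and the mechanism, and take the decisions that $\pi^*$ takes on the simulated history. This is a randomized policy that uses no future information, and it is feasible by stalling. Its expected value is $E[W\mid h,B]$, which therefore cannot exceed the optimum. Equality for truthful behavior is the definition of $V^*$. $\square$

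**Definition 2 (regret)** *Under a strategy profile $\sigma$, let $u_i$ be the utility of agent $i$. Let $u_i^{\rm tr}$ be its utility if it alone switches to the truthful strategy on arrival. Then*

$$\mathrm{Reg}(\sigma)=E\sum_i\,(u_i^{\rm tr}-u_i).$$

In a Bayes-Nash equilibrium no agent gains from this switch, given its information on arrival. Hence $\mathrm{Reg}(\sigma)\le0$. This is the only property of equilibrium that our bounds on value use. As in [1], a mechanism is *Bayes-Nash incentive compatible* if truthfulness is a best response to truthful others, for every type and every history before the agent's arrival.

The next two properties, from [1], govern participation and the budget.

**Definition 3** *A policy satisfies value-monotonicity if $V(h,S+\theta)-V(h,S)\ge0$ for all $h,S,\theta$. It satisfies no-positive-externalities if this difference is always at most the expected value that $\theta$ itself receives from $(h,S+\theta)$ onward.*

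The online VCG mechanism charges a report $\theta$ its reported value, less the discount $V(h,R)-V(h,R-\theta)$. Here $R$ is the multiset of all reports in the period.

**Example.** (Waiting for a ride) Let $T=2$. In period 1, drivers and riders arrive in independent Poisson numbers, each with mean $1/2$. Nobody arrives in period 2. The center can make one match, between a driver and a rider who have reported. Being matched is worth 1 in period 1 and $\varepsilon\in(0,1)$ in period 2. An agent has one account. It can wait or misstate its two values, but cannot change its role.

Suppose that under online VCG everyone waits until period 2. That period is a static VCG mechanism, so it is optimal to report $\varepsilon$. An agent earns $2\varepsilon$ if it is alone in its role and the other role is present, and zero otherwise. Its expected utility is $2\varepsilon e^{-1/2}(1-e^{-1/2})$.

An agent who reports in period 1 instead is the only reporter, and the model expects no further arrivals. Its discount is zero, so its expected utility is at most $\varepsilon(1-e^{-1/2})$. Since $2e^{-1/2}>1$, waiting is strictly better. This equilibrium attains a fraction $\varepsilon$ of the optimal value.

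## 3 The Delayed Serial Mechanism

In this section the population is known, the model is correct and $\pi$ is deterministic. Write $\hat\theta$ for the profile of reports and $\varnothing$ for no report. The delayed VCG mechanism [1, 2] gives agent $i$ the discount $\hat W(\hat\theta)-\hat W(\varnothing,\hat\theta_{-i})$, where we run $\pi$ in both terms.

Suppose that in each period the center goes through the agents in the order $1,\dots,n$. For each agent that has not yet reported, it reads either a report or silence. In computing $V$, the type of an unreported agent $i$ has law $f_i$ conditioned on the silences read so far. If those silences have probability zero, the agent is taken never to arrive.

Let $\Delta_i(\hat\theta)$ be the sum of the changes in $V$ at the readings of agent $i$. The value changes only at readings, so

$$\sum_i\Delta_i(\hat\theta)=\hat W(\hat\theta)-V_0.\tag{2}$$

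**Definition 4 (delayed serial mechanism)** *The mechanism follows $\pi$ and, at the end of period $T$, charges agent $i$*

$$p_i=\hat v_i(k)-\big[\Delta_i(\hat\theta)-\Delta_i(\varnothing,\hat\theta_{-i})\big].$$

The first term in the bracket comes from [8]. The second ensures that an agent who never reports pays nothing, and it restores the expected payments of delayed VCG.

**Theorem 1** *Consider a known population, a correct model and a deterministic policy $\pi$.*

*(a) If agents observe only their own types before reporting, every profile $\sigma$ satisfies $E[W]=V_0^\pi-\mathrm{Reg}(\sigma)$.*

*(b) If the other agents are truthful, agent $i$ has the same expected payment as in delayed VCG, for every history before its arrival and every report.*

*(c) If $\pi$ is optimal and the domain allows stalling, the mechanism is Bayes-Nash incentive compatible. If the condition in (a) also holds, every Bayes-Nash equilibrium has $E[W]=V_0^*$.*

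**Proof.** (a) Fix $\hat\theta_{-i}$, draw $\theta_i\sim f_i$, and let $i$ be truthful. The outcome of each reading of $i$ has exactly the conditional law used to define $V$. Each change therefore has mean zero, and $E\,\Delta_i(\theta_i,\hat\theta_{-i})=0$.

Under the condition in (a), $\hat\theta_{-i}$ is independent of $\theta_i$ and unaffected by $i$'s strategy. Thus $E\,u_i^{\rm tr}=-E\,\Delta_i(\varnothing,\hat\theta_{-i})$. By (2), the revenue is $V_0+\sum_i\Delta_i(\varnothing,\hat\theta_{-i})$, which has mean $V_0-E\sum_iu_i^{\rm tr}$. The claim follows because $W$ is the revenue plus $\sum_iu_i$.

(b) The runs on $(\hat\theta_i,\theta_{-i})$ and $(\varnothing,\theta_{-i})$ agree before $i$ arrives. In both runs, the later changes at other agents' readings have mean zero, because those agents are truthful. Subtracting (2) for the two runs shows that the bracket in Definition 4 has the same conditional mean as $\hat W(\hat\theta_i,\theta_{-i})-\hat W(\varnothing,\theta_{-i})$.

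(c) By (b), agent $i$'s expected utility against truthful others is $E[W]-E\,\hat W(\varnothing,\theta_{-i})$. It cannot affect the second term, and truthfulness maximizes the first by Lemma 1. In any equilibrium, (a) gives $E[W]\ge V_0^*$, and Lemma 1 with $t=1$ gives the reverse inequality. $\square$

This mechanism must wait until period $T$ to settle. The proof of (a) also fails if agents can react to one another's reports. In an open population we can remove both restrictions.

## 4 The Online Serial Mechanism

From now on the center's model is an open population. Fix a period $t$ and a history $h$ that includes its signals. For $s\in[0,1]$, let $P_{1-s}$ be a Poisson process with intensity $(1-s)f_t$, and define

$$F_s(S)=E\,V(h,S+P_{1-s}),\qquad m_s(\theta\mid S)=F_s(S+\theta)-F_s(S).$$

Thus $m_s(\theta\mid S)$ is the marginal contribution of $\theta$ when the reports $S$ have been seen and a fraction $1-s$ of the period's arrival process is still to come.

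**Definition 5 (online serial mechanism)** *In each period, after all messages are sent, the mechanism does the following.*

1. *It reads the signals of existing accounts one at a time, in the order in which the accounts were opened. It credits each account with the resulting change in $V$. Let $h$ be the history after these readings.*
2. *It gives each new report an independent uniform stamp in $[0,1]$. Let $R$ be the new reports, and $R_{<s}$ those with stamps below $s$. It credits a report $\theta$ with stamp $s$ the amount $m_s(\theta\mid R_{<s})$.*
3. *It takes the decision that $\pi$ prescribes at $(h,R)$.*

*Each account pays its reported value less its total credits, as soon as both are determined.*

The stamps affect only the payments. With static types, step 1 is empty and an account can be settled at the same time as in online VCG.

We first account for the center's money. For each period $t$, put

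$$A_t=\int_0^1\!\!\int m_s(\theta\mid R_{<s})\,f_t(d\theta)\,ds,\qquad \xi_t=V(h_{t+1})-V(h,R).$$

The decision is drawn from $\pi$, so $\xi_t$ has mean zero given everything that precedes it.

**Lemma 2** *Whatever the agents do, almost surely, for every $t$,*

$$\hat W-V(h_t)=(\text{credits issued in periods }\ge t)-\sum_{\tau\ge t}A_\tau+\sum_{\tau\ge t}\xi_\tau .$$

**Proof.** Fix a period, write $f$ for its intensity, and let $\lambda$ be the mass of $f$. Then

$$F_s(S)=e^{-(1-s)\lambda}\sum_{j\ge0}\frac{(1-s)^j}{j!}\int V(h,S+\theta_1+\dots+\theta_j)\,f(d\theta_1)\cdots f(d\theta_j).$$

Since $V$ grows at most linearly in $j$, we may differentiate term by term:

$$\frac{\partial}{\partial s}F_s(S)=\lambda F_s(S)-\int F_s(S+\theta)\,f(d\theta)=-\int m_s(\theta\mid S)\,f(d\theta).$$

Almost surely the stamps are distinct and lie in $(0,1)$. The function $s\mapsto F_s(R_{<s})$ starts at $V(h)$ and ends at $V(h,R)$. At each stamp it jumps by the credit of that report. Between stamps its derivative is given by the formula above. Hence $V(h,R)-V(h)$ equals the credits of step 2 minus $A_t$.

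The change in $V$ during step 1 equals the credits of that step, and the change during step 3 is $\xi_t$. Sum over periods and use $V(h_{T+1})=\hat W$. $\square$

Next we compute what a truthful agent receives. For an agent $i$ arriving in period $t$, let $R^{-i}$ be the new reports of the other agents in that period, and put

$$g_i=\int_0^1m_s(\theta_i\mid R^{-i}_{<s})\,ds.$$

Messages are simultaneous, so $g_i$ does not depend on the strategy of $i$.

**Lemma 3** *Let agent $i$ be truthful, and let the others behave arbitrarily. Each signal credit of $i$ has mean zero, given the past and the other agents' messages in that period. The expected utility of $i$ is $g_i$, given everything up to the messages of its arrival period and the stamps of $R^{-i}$.*

**Proof.** The account of $i$ records its true type and earlier signals. Its next signal therefore has the law used to define $V$. Given the past, that signal is independent of the other agents' current messages. So $V$ before the reading is the conditional mean of $V$ after it, which proves the first claim.

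The agent's true and reported values cancel, so its utility is the sum of its credits. Its stamp is uniform and independent, so its credit in step 2 has conditional mean $g_i$. All its later credits have mean zero. $\square$

The next lemma connects the two calculations. It holds at whatever history the agents' lies and delays have produced.

**Lemma 4** *If the model is correct, then under every strategy profile $E\sum_{i\in B_t}g_i=E\,A_t$, conditionally on the past.*

**Proof.** Condition on the past, and on the period-$t$ messages and stamps of the agents outside $B_t$. This fixes $h$, and $B_t$ is still Poisson with intensity $f_t$. For a multiset $B$ of types, let $G(\theta,B)$ be the mean of $\int_0^1m_s(\theta\mid R_{<s})\,ds$ when the newcomers have types $B$. The mean is over their random bits and stamps. By definition,

$$E\,A_t=E\int G(\theta,B_t)\,f_t(d\theta).$$

A newcomer's messages depend only on the past, its type and its bits. Given $B_t$, the reports $R^{-i}$ therefore have the law that $R$ would have if the newcomers were $B_t-\theta_i$. Hence

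$$E\sum_{i\in B_t}g_i=E\sum_{\theta\in B_t}G(\theta,B_t-\theta).$$

The two expressions are equal by (1). $\square$

**Theorem 2** *Consider an open population, a correct model and any policy $\pi$. In the online serial mechanism, every strategy profile satisfies*

$$E[W]=V_0^\pi-\mathrm{Reg}(\sigma).$$

*In particular, every Bayes-Nash equilibrium has $E[W]\ge V_0^\pi$.*

**Proof.** The revenue is $\hat W$ less all credits. By Lemma 2 with $t=1$, its mean is $V_0-E\sum_tA_t$. By Lemma 3, $E\sum_iu_i^{\rm tr}=E\sum_ig_i$. Since $W$ is the revenue plus $\sum_iu_i$,

$$E[W]=V_0-\mathrm{Reg}(\sigma)+\sum_tE\Big[\sum_{i\in B_t}g_i-A_t\Big].\tag{3}$$

The last sum vanishes by Lemma 4. $\square$

Neither optimality nor stalling was used. Agents may well manipulate a suboptimal policy, but in equilibrium their manipulations cannot lower the expected total value. The identity also applies away from equilibrium. If no agent could gain more than $\varepsilon$ by becoming truthful, the loss is at most $\varepsilon$ times the expected number of agents.

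We can now prove the main result.

**Theorem 3** *Consider the online serial mechanism for an open population, with an optimal policy for a correct model, in a domain that allows stalling.*

*(a) The mechanism is Bayes-Nash incentive compatible against all permitted strategies, including those that wait adaptively or open several accounts. More generally, let a finite group $C$ arrive in period $t$, knowing the past and one another's types but nothing about the other arrivals of that period. If all other agents are truthful, truthfulness maximizes the total expected utility of $C$.*

*(b) Every Bayes-Nash equilibrium is efficient: $E[W]=V_0^*$.*

*(c) Under truthful play, an agent's expected total credit, given its type and the history before its arrival, equals its expected online VCG discount.*

**Proof.** (a) Condition on the past and on the types in $C$. By (1), applied once for each member, the other arrivals of period $t$ are still Poisson with intensity $f_t$. Let $C$ follow any joint strategy.

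The messages of $C$ in a period do not depend on the outsiders' arrivals or signals in that period. Lemmas 3 and 4 therefore apply to the outsiders. Those who arrive in period $\tau\ge t$ receive credits with expected sum $E\,A_\tau$. Those who arrived before $t$ receive, from $t$ on, only signal credits of mean zero. Taking expectations in Lemma 2, the accounts of $C$ receive expected credits $E[\hat W]-V^*(h_t)$.

The utility of $C$ is its true value, minus its reported value, plus its credits. The outsiders are truthful, so replacing the reported value of $C$ in $\hat W$ by its true value gives $W$. Thus

$$E\sum_{i\in C}u_i=E[W]-V^*(h_t).\tag{4}$$

The group cannot affect the second term, and truthfulness maximizes the first by Lemma 1.

(b) Theorem 2 gives $E[W]\ge V_0^*$. Lemma 1 with $t=1$ gives $E[W]\le V_0^*$.

(c) Apply (4) to a single truthful agent of type $\theta$, and let $B$ be the other arrivals of its period. Its expected credit is $E\,V^*(h,B+\theta)-V^*(h_t)$. Since $V^*(h_t)=E\,V^*(h,B)$, this is the expected online VCG discount. $\square$

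The economic properties of online VCG carry over under the conditions used in [1]. Value-monotonicity gives $m_s\ge0$. With static types, the mechanism is then *ex post* **individual-rational**: a truthful agent's utility is nonnegative in every realization, whatever the others do. With signals, its expected utility on arrival is nonnegative, by Lemma 3. Under no-positive-externalities, part (c) shows that every expected payment in the truthful equilibrium is nonnegative. That equilibrium is therefore *ex ante* **budget-balanced**, in the sense of having no expected deficit.

Now suppose that the center's arrival model is wrong, while the laws of the signals are correct. Given the past, let $B_t$ be any random finite multiset of types, independent of the current signals of earlier agents. Assume that the total population has a finite second moment. Say that the model has *error at most* $\delta=\sum_t\delta_t$ if, after every past and for every $G$ with $|G|\le1$,

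$$\Big|E\sum_{\theta\in B_t}G(\theta,B_t-\theta)-E\int G(\theta,B_t)\,f_t(d\theta)\Big|\le\delta_t .$$

For Poisson arrivals with true intensity $f_t'$, any bound on $\|f_t-f_t'\|_1$ serves as $\delta_t$. If instead $f_t$ has mass $\lambda$, types are i.i.d. from $f_t/\lambda$, and $j$ agents arrive with probability $q_j$, then any bound on $\sum_j|(j+1)q_{j+1}-\lambda q_j|$ serves.

**Theorem 4** *Suppose that the arrival model has error at most $\delta$, and that $|V^\pi(h,S+\theta)-V^\pi(h,S)|\le D$ always. Every Bayes-Nash equilibrium under the true arrival process satisfies*

$$E[W]\ge V_0^\pi-D\delta.$$

*If $\pi$ is optimal for the model, it also satisfies $E[W]\ge\mathrm{OPT}-2D\delta$. Here $\mathrm{OPT}$ is the best expected value of any policy under the true process with truthful agents.*

**Proof.** Lemmas 2 and 3 do not use the true arrival law, so (3) still holds. The function $G$ in the proof of Lemma 4 satisfies $|G|\le D$. The two displayed formulas of that proof then give

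$$\Big|\sum_tE\Big[\sum_{i\in B_t}g_i-A_t\Big]\Big|\le D\delta.\tag{5}$$

This proves the first claim.

For the second, let the agents be truthful and let any policy $\pi'$ take the decisions, while credits are still computed from the model's $V^*$. Lemmas 2 and 3 and the bound (5) remain valid. By optimality of $V^*$, each $\xi_t$ now has nonpositive mean. The expected value of $\pi'$ is therefore at most

$$V_0^*+E\sum_ig_i-E\sum_tA_t\le V_0^*+D\delta.$$

Hence $\mathrm{OPT}\le V_0^*+D\delta$, and the second claim follows from the first. $\square$

If both properties in Definition 3 hold, we may take $D=1$. The loss for a model-optimal policy is then at most $2\delta$, with no further dependence on the horizon or the number of states.

Finally, the center does not need to compute $V$.

**Corollary 5** *Suppose that the center can sample from its model and run $\pi$ from any history. Theorems 2–4 remain true if each credit is replaced by the difference between the values of $\hat W$ in two freshly simulated completions, one for each term of the credit. This takes at most $2T$ calls to $\pi$ per message.*

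**Proof.** Every credit is a difference of two expectations of $\hat W$, so the replacement is unbiased given everything that precedes it. The errors add terms of mean zero to the revenue and to each agent's utility, even if agents observe them later. All the identities for expectations are unchanged. $\square$

With simulated credits, individual rationality holds in expectation rather than in every realization.

## 5 Discussion

For Poisson arrivals, pricing simultaneous reports in a random order makes the expected total value equal to the value of the policy minus the agents' regret for not being truthful. With an optimal policy, a correct model and stalling, this keeps the conclusions of Parkes and Singh and extends efficiency from one equilibrium to all of them. It also gives guarantees in the two cases they left for future work, suboptimal policies and inaccurate models.

The results have several limits. The budget guarantee is proved only for truthful play, and revenue may differ in other equilibria. For a suboptimal policy or a wrong model, we do not claim that truthfulness is an equilibrium, and we have not addressed the existence of equilibria. Truthfulness in Theorem 3 is optimal in expectation over the other arrivals of the same period, whereas pivot mechanisms [4, 5] make it optimal for each realization of the current types. Some such weakening is necessary with false names, by the impossibility result of [12].

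Two questions remain open. One is whether exact efficiency in every equilibrium, with payment by departure, is possible for general arrival processes. The other is whether a similar identity holds when the center learns its model from the reports.

## Footnotes

¹ A type may carry addresses to which decisions refer. In an auction with false names, an agent's valuation counts everything delivered to any of its addresses.

² Let $H$ be the generating function of the number of agents, and let $q\in(0,1)$ be the probability of arriving by period $t$. If the numbers arriving by $t$ and after $t$ are independent, then $H(1-y-z)=H(1-y)H(1-z)$ for $0\le y\le q$ and $0\le z\le1-q$. By continuity, $H(1-y)=e^{-\lambda y}$ for small $y$. By analyticity, $H$ is a Poisson generating function.

## References

[1] D. C. Parkes and S. Singh. An MDP-based approach to online mechanism design. In *Advances in Neural Information Processing Systems 16*, 2003.

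[2] E. Friedman and D. C. Parkes. Pricing WiFi at Starbucks: Issues in online mechanism design. In *Proc. ACM Conference on Electronic Commerce*, 2003.

[3] D. C. Parkes, S. Singh, and D. Yanovsky. Approximately efficient online mechanism design. In *Advances in Neural Information Processing Systems 17*, 2004.

[4] D. Bergemann and J. Välimäki. The dynamic pivot mechanism. *Econometrica*, 78(2):771–789, 2010.

[5] R. Cavallo, D. C. Parkes, and S. Singh. Efficient mechanisms with dynamic populations and dynamic types. Technical report, Harvard University, 2009.

[6] S. Athey and I. Segal. An efficient dynamic mechanism. *Econometrica*, 81(6), 2013.

[7] D. Bergemann and M. Bojko. Efficient dynamic mechanism design without a common prior. Cowles Foundation Discussion Paper 2540, 2026.

[8] E. Csóka, H. Liu, A. Rodivilov, and A. Teytelboym. A collusion-proof dynamic mechanism. Working paper, 2024.

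[9] V. Syrgkanis and É. Tardos. Composable and efficient mechanisms. In *Proc. ACM Symposium on Theory of Computing*, 2013.

[10] E. Csóka and M. Viczián. Risk-minimizing GUE-implementations of truthful reporting in a dynamic social choice problem. arXiv:2610.10456, 2026.

[11] E. Csóka. Prior-free collusion-proof dynamic mechanisms. arXiv:2511.15727, 2025.

[12] M. Yokoo, Y. Sakurai, and S. Matsubara. The effect of false-name bids in combinatorial auctions: New fraud in Internet auctions. *Games and Economic Behavior*, 46(1), 2004.

[13] Y. Gafni, R. Lavi, and M. Tennenholtz. VCG under false-name attacks: A Bayesian analysis. arXiv:1911.07210, 2019.

[14] M. Pan, B. Mazorra, C. Schlegel, and A. Mamageishvili. On Sybil-proof mechanisms. arXiv:2407.14485, 2024.

[15] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. arXiv:1703.04143, 2017.

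[16] R. Cavallo, D. C. Parkes, and S. Singh. Optimal coordinated planning amongst self-interested agents with private state. In *Proc. Conference on Uncertainty in Artificial Intelligence*, 2006.

[17] D. X. Lin, C. Onyeze, G. Fikioris, S. Banerjee, and É. Tardos. Non-monetary mechanisms for stochastic scheduling via sampled pairwise externality compensation. arXiv:2610.25067, 2026.

[18] R. B. Myerson. Population uncertainty and Poisson games. *International Journal of Game Theory*, 27, 1998.

[19] G. Last and M. D. Penrose. Martingale representation for Poisson processes with applications to minimal variance hedging. *Stochastic Processes and their Applications*, 121, 2011.

[20] G. Last and M. D. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
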